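# Positive Definite Piecewise-Linear Approximation of Gaussian Process Kernels Using the Fewest Breakpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-integer methods for Bayesian optimization replace the kernel of a Gaussian process by a piecewise-linear function. The replacement need not be positive definite. This work asks how many breakpoints are needed to approximate a kernel by a piecewise-linear function *that is still a kernel*. For the Matérn kernel of smoothness $\nu>1$ on a bounded convex domain in dimension $d$, we determine the answer up to constant factors. For uniform error $\varepsilon$, it is $\varepsilon^{-1/2}$ if $d<\nu+1$, $\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)$ if $d=\nu+1$, and $\varepsilon^{-(5d-4)/(2d+8\nu)}$ if $d>\nu+1$. We also show that positive definiteness costs a power of $\varepsilon$, compared with unconstrained approximation, exactly in the last regime.

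## 1 INTRODUCTION

Bayesian optimization (BO) selects experiments by optimizing an acquisition function built from a Gaussian process (GP). Local solvers cannot certify that this inner problem has been solved. Xie et al. (2025) address this with PK-MIQP, which interpolates the kernel linearly in the distance $r=\|x-x'\|$ and passes the result to a mixed-integer solver. Each segment adds one binary variable per observation, so the number of breakpoints determines the size of the model.

The interpolant is then used as a covariance, both in the Gram matrix and in the posterior variance. In one dimension, interpolation on a uniform grid preserves positive definiteness. In two or more dimensions, a function that is piecewise linear in $r$ and has a breakpoint is never a covariance (Remark 4.2).

One can instead use functions that are piecewise linear in $x-x'$. These can be positive definite, and they also remove the non-convex distance constraints from the model. Interpolation in $r$ reaches error $\varepsilon$ with about $\varepsilon^{-1/2}$ breakpoints. How many does a positive definite approximation need?

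In this paper, we answer this question for all Matérn kernels with $\nu>1$. Our contributions are:

1. We prove a lower bound for every positive definite piecewise-linear approximation, even if it is positive definite only on the search domain.
2. We construct approximations, positive definite on all of $\mathbb R^d$, that match this bound up to a constant. The optimal order changes at $d=\nu+1$.
3. We show that above this threshold, dropping positive definiteness saves a power of $\varepsilon$.

## 2 RELATED WORK

Deterministic global optimization with embedded GPs was studied by Schweidtmann et al. (2021). Xie et al. (2025) introduce the piecewise-linear kernel and state their guarantees in terms of its uniform error, without imposing positive definiteness. Tang et al. (2026) use piecewise-linear functions to bound the exact posterior mean, so their functions need not be kernels. Karvonen et al. (2026) study piecewise-linear kernels on an interval. Negative variances from inadmissible models are a familiar problem in geostatistics (Armstrong and Jabin, 1981).

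Sums of one-dimensional kernels along different directions underlie the turning bands method (Matheron, 1973) and projected additive GPs (Delbridge et al., 2020). Random Fourier features (Rahimi and Recht, 2007) reach uniform error $\varepsilon$ with $O(\varepsilon^{-2})$ cosines (Sriperumbudur and Szabó, 2015). Interpolating each cosine gives a positive definite approximation with $O(\varepsilon^{-5/2})$ breakpoints. Our construction starts from turning bands and also uses positive definite periodic continuation, as in Bachmayr et al. (2018). We know of no earlier sharp count of breakpoints under positive definiteness.

Without that constraint, the problem is close to approximation by shallow ReLU networks and zonotopes (Bourgain et al., 1989; Matoušek, 1996). The general theorem of Siegel (2023) gives $O(\varepsilon^{-2d/(d+3)})$ breakpoints for the kernels considered here, and we use his zonotope theorem for the highest frequencies. One step of our lower bound counts directions by an $L^2$ estimate on tubes in frequency space, in the spirit of Bourgain et al. (1989) and Eldan and Shamir (2016). The additional ingredient is that positive definiteness prevents the interpolation errors of different directions from cancelling.

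## 3 BACKGROUND

### 3.1 Gaussian Process Kernels

Let $d\ge2$, let $\mathcal X\subset\mathbb R^d$ be nonempty, bounded, open and convex, and put $\Omega=\mathcal X-\mathcal X$. A continuous even function $\tilde k:\Omega\to\mathbb R$ is *valid* if
$$\sum_{a,b}\alpha_a\alpha_b\,\tilde k(x_a-x_b)\ge0$$
for all finite collections of $x_a\in\mathcal X$ and $\alpha_a\in\mathbb R$. It is *conditionally valid* if this holds whenever $\sum_a\alpha_a=0$.

The Matérn kernel with smoothness $\nu$, normalized by $k(0)=1$, is
$$k(x)=\int e^{i\langle\xi,x\rangle}S(\xi)\,d\xi,\qquad S(\xi)\propto(\kappa^2+|\xi|^2)^{-\nu-d/2}.$$
Constants $c,C>0$ may depend on $d,\nu,\kappa,\mathcal X$, but not on $\varepsilon$. The symbol $\asymp$ denotes equality up to such constants. We write $\hat f(\xi)=\int f(x)e^{-i\langle\xi,x\rangle}dx$, and $B_R$ for the closed ball of radius $R$.

### 3.2 Linear Interpolation

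Let $I_h\phi$ be the linear interpolant of $\phi:\mathbb R\to\mathbb R$ on $h\mathbb Z$. It satisfies $\|I_h\phi-\phi\|_\infty\le h^2\|\phi''\|_\infty/8$.

It is classical that $I_h$ preserves validity on $\mathbb R$. Indeed, let $Z$ be a centered process with covariance $\phi$, and let $U$ be independent and uniform on $[0,1]$. Then $Z(h\lfloor t/h+U\rfloor)$ has covariance $I_h\phi$.

### 3.3 Two Known Theorems

**Krein's extension theorem** (Krein, 1944; see Krein and Langer, 2014). Let $\gamma$ be continuous and even on $(-2a,2a)$, with $\gamma(0)=0$. If $-\gamma$ is conditionally valid on $(-a,a)$, then on $(-2a,2a)$,
$$\gamma(t)=bt^2+\int_{(0,\infty)}(1-\cos\omega t)\,\rho(d\omega),\tag{1}$$
where $b\ge0$ and $\rho\ge0$ is a measure with $\int\min(1,\omega^2)\,d\rho<\infty$.

**Zonotope approximation** (Siegel, 2023, Theorem 1). For every probability measure $\tau$ on the sphere $\mathbb S^{d-1}$ and every $n\ge1$, there is a probability measure $\tau'$ with at most $n$ atoms such that
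$$\Big|\int|\langle u,y\rangle|\,(\tau-\tau')(du)\Big|\le C_d\,n^{-\frac{d+2}{2(d-1)}}|y|\qquad\text{for all }y\in\mathbb R^d.\tag{2}$$

## 4 METHODOLOGY

### 4.1 Piecewise-linear kernels

A continuous function on $\Omega$ is *piecewise linear* if it is affine on each cell of some finite arrangement of hyperplanes. Its *size* is the least number of hyperplanes required. We study
$$M(\varepsilon)=\min\Big\{\operatorname{size}(\tilde k):\ \tilde k\text{ piecewise linear and valid},\ \sup_\Omega|\tilde k-k|\le\varepsilon\Big\}.$$

The following preparatory lemma identifies size with a number of breakpoints. Its prototype is the classical fact that a polyhedral norm of negative type is a finite sum $\sum_i|\langle a_i,x\rangle|$ (see Bolker, 1969).

**Lemma 4.1.** *Let $\tilde k$ be piecewise linear and conditionally valid. Then*
$$\tilde k(x)=\tilde k(0)-\sum_i\gamma_i(\langle u_i,x\rangle)\tag{3}$$
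*for finitely many pairwise non-parallel unit vectors $u_i$. Each $\gamma_i$ has the form (1) and is piecewise linear with $m_i\ge1$ breakpoints in $\langle u_i,\Omega\rangle$. Moreover, $\sum_i m_i=\operatorname{size}(\tilde k)$.*

**Remark 4.2.** If $q$ is piecewise linear with a breakpoint in $(0,\operatorname{diam}\mathcal X)$, then $q(|x|)$ is not valid. For validity on all of $\mathbb R^d$ with $d\ge3$, this follows from Schoenberg (1938). Appendix A.1 covers our setting.

Four points already show the failure for the breakpoints of Xie et al. with $d=2$. Their first nodes are $0,h,2h$, where $h=0.4866/4$ for Matérn 3/2 with unit lengthscale. On a square of side $h$, the vector $(1,-1,1,-1)$ is an eigenvector of the Gram matrix with eigenvalue
$$1-\sqrt2\,k(h)+(\sqrt2-1)\,k(2h)\approx-6\times10^{-4}.$$
Their noise term is $10^{-6}$.

### 4.2 Mixed-integer Optimization Formulation

Consider data $x_1,\dots,x_N$ with outputs $y$, and put $G=\tilde K_{XX}+\sigma_{\rm noise}^2I$ with $\sigma_{\rm noise}>0$. For a valid kernel (3), minimizing the lower confidence bound becomes
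$$\begin{aligned}
\min_{x\in\overline{\mathcal X}}\quad& v^\top G^{-1}y-\beta_t^{1/2}\tilde\sigma\\
\text{s.t.}\quad&\tilde\sigma^2+v^\top G^{-1}v\le\tilde k(0),\\
&v_a=\tilde k(0)-\textstyle\sum_i\gamma_i(r_{ai}),\qquad r_{ai}=\langle u_i,x-x_a\rangle .
\end{aligned}$$
Validity gives $G\succ0$ and makes every $x$ feasible. With one binary variable per segment, the model has at most $2N\operatorname{size}(\tilde k)$ binaries. Its continuous relaxation is convex.

### 4.3 Theoretical Analysis

**Theorem 4.3.** *Let $\nu>1$ and $d\ge2$. As $\varepsilon\to0$,*
$$M(\varepsilon)\asymp\begin{cases}\varepsilon^{-1/2},& d<\nu+1,\\[2pt] \varepsilon^{-1/2}\log^{3/2}(1/\varepsilon),& d=\nu+1,\\[2pt] \varepsilon^{-\frac{5d-4}{2d+8\nu}},& d>\nu+1.\end{cases}$$
*The lower bound holds for all conditionally valid approximations. The upper bound is attained by approximations that are valid on $\mathbb R^d$.*

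*Proof (Sketch).* Define
$$\Lambda_*=\varepsilon^{-\frac2{d+4\nu}},\qquad T=\varepsilon^{-\frac1{2\nu}},\qquad J=\lfloor\log_2\Lambda_*\rfloor,\qquad A=\sum_{l=0}^J2^{\frac23l(d-1-\nu)}.\tag{4}$$
All three cases say that $M(\varepsilon)\asymp\varepsilon^{-1/2}A^{3/2}$.

Frequencies of size $\Lambda\le\Lambda_*$ carry spectral mass about $\Lambda^{-2\nu}$, which must be spread over at least $c\Lambda^{d-1}$ directions. A typical direction with mass $w$ and $m$ breakpoints sends mass at least $cw/m^2$ to frequencies above $T$. These contributions are nonnegative, and their total must be $O(\varepsilon)$. Hölder's inequality over all directions and dyadic scales gives the lower bound.

For the upper bound, we write $k$ exactly on $\Omega$ as a countable sum of one-dimensional kernels, with $O(2^{l(d-1)})$ directions at frequency $2^l$. We thin the directions above frequency $\Lambda_*$, and then interpolate each term on a graded mesh that preserves validity. ∎

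The next theorem separates the cost of validity from that of piecewise linearity.

**Theorem 4.4.** *Let $\nu>1$ and $d\ge2$. If validity is not required, error $\varepsilon$ is attained by a piecewise-linear function of size at most $\varepsilon^{-\alpha_0-o(1)}$, where*
$$\alpha_0=\max\Big\{\frac12,\ \frac{4d-3}{2d+8\nu}\Big\}.$$
*Consequently, validity increases the optimal size by a power of $1/\varepsilon$ if and only if $d>\nu+1$.*

*Proof (Sketch).* Shift the mesh of each direction at random and remove the bias of interpolation. The errors then cancel across directions. ∎

**Remark 4.5.** For the RBF kernel, the last step of our construction gives $M(\varepsilon)\le C\varepsilon^{-1/2}\log^{d/2}(1/\varepsilon)$.

Appendix A contains complete proofs of all these statements.

## 5 RESULTS

Table 1 evaluates the theorems for the two most common Matérn kernels.

**Table 1:** Exponent $\alpha$ in the size $\varepsilon^{-\alpha}$. The exponents for valid kernels are exact. The unconstrained exponents are upper bounds.

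| Kernel | Constraint | 2D | 3D | 4D | 5D | 10D | $d\to\infty$ |
|---|---|---|---|---|---|---|---|
| Matérn 3/2 | valid | 1/2 | 11/18 | 4/5 | 21/22 | 23/16 | 5/2 |
| Matérn 3/2 | none | 1/2 | 1/2 | 13/20 | 17/22 | 37/32 | 2 |
| Matérn 5/2 | valid | 1/2 | 1/2 | 4/7 | 7/10 | 23/20 | 5/2 |
| Matérn 5/2 | none | 1/2 | 1/2 | 1/2 | 17/30 | 37/40 | 2 |

For Matérn 3/2 in the plane, and for Matérn 5/2 up to three dimensions, a valid kernel needs the same order of breakpoints as interpolation in the distance. In every dimension, the optimal exponent is below the value $5/2$ obtained from random features. It tends to $5/2$, so no smaller exponent works in all dimensions.

These results concern model size as $\varepsilon\to0$ with $d$ fixed. They do not bound solver time, and we have not optimized the constants.

## 6 CONCLUSION

This work determines how many breakpoints a piecewise-linear stationary kernel needs in order to approximate a Matérn kernel with $\nu>1$. Positive definiteness costs at most a constant factor below dimension $\nu+1$, and a power of the accuracy above it. The range $\nu\le1$, the exact logarithmic factor for the RBF kernel, and the computational performance of the formulation in Section 4.2 remain open.

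## A Extended Proofs

### A.1 Proofs of Lemma 4.1 and Remark 4.2

Write $f^\star(x)=\overline{f(-x)}$. A distribution $\eta$ on $\Omega$ has *positive type* if $\langle\eta,f*f^\star\rangle\ge0$ for all complex $f\in C_c^\infty(\mathcal X)$. We use two observations.

- If $\tilde k$ is conditionally valid, then $-\Delta\tilde k$ has positive type, because the partial derivatives of $f$ have integral zero.
- Multiplying $f$ by $e^{i\langle\xi,x\rangle}$ multiplies $f*f^\star$ by the same factor.

*Proof of Lemma 4.1.* Since $\tilde k$ is continuous, its gradient jumps only in the normal direction across each hyperplane. Grouping parallel hyperplanes gives
$$-\nabla^2\tilde k=\sum_iu_iu_i^\top\eta_i ,$$
where $\eta_i$ is a signed measure with piecewise constant density on finitely many hyperplanes $\langle u_i,x\rangle=t_{ij}$. The sum $\sum_i\eta_i=-\Delta\tilde k$ has positive type.

Fix $i$. By Dirichlet's approximation theorem, there are $\omega_n\to\infty$ such that $\omega_nt_{ij}\to0$ modulo $2\pi$ for all $j$. Modulate $f$ at frequency $\omega_nu_i$. By the Riemann–Lebesgue lemma, the contributions of all other directions tend to zero. Hence $\eta_i$ itself has positive type.

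Near the origin, $\eta_i$ is carried by $u_i^\perp$, where its density agrees with a bounded dilation-invariant function $a$. Testing with products of functions of small support, and then dilating, shows that $a$ has positive type on $u_i^\perp$. By the Bochner–Schwartz theorem, $a$ is the Fourier transform of a nonnegative measure. Dilation invariance forces this measure to give the same mass to all balls about zero. It is therefore concentrated at zero, and $a$ is constant.

Let $v\perp u_i$, and let $Q(f,g)=\langle\eta_i,f*g^\star\rangle$. We have shown that $\partial_v\eta_i=0$ near zero. Thus $Q(\partial_vf,\partial_vf)=0$ whenever the support of $f$ has small diameter. By Cauchy–Schwarz, $Q(\partial_vf,g)=0$ for every $g$. Letting $g$ approach a point mass gives $\partial_v\eta_i=0$ throughout $\Omega$.

Hyperplane sections of $\Omega$ are connected, so $\eta_i$ has a constant density $c_{ij}$ on each of its hyperplanes. Discard those with $c_{ij}=0$, and set
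$$\gamma_i(t)=\tfrac12\sum_jc_{ij}\big(|t-t_{ij}|-|t_{ij}|\big).$$
Each $\gamma_i$ is even because $\tilde k$ is. The function $\tilde k+\sum_i\gamma_i(\langle u_i,\cdot\rangle)$ is even and has zero Hessian, which proves (3). The gradient jumps across exactly the remaining hyperplanes, so $\sum_im_i=\operatorname{size}(\tilde k)$.

Finally, every test function $\varphi$ on the interval $\langle u_i,\mathcal X\rangle$ is the marginal of some $f\in C_c^\infty(\mathcal X)$, by a partition of unity. Therefore
$$-\langle\gamma_i,\varphi'*(\varphi')^\star\rangle=\langle\eta_i,f*f^\star\rangle\ge0 .$$
Every test function of integral zero has the form $\varphi'$. So $-\gamma_i$ is conditionally valid on that interval, and Krein's theorem gives (1). ∎

*Proof of Remark 4.2.* Restrict to a planar section of $\mathcal X$ containing two points that differ by $R_1e_1$, where $R_1$ is a breakpoint and $e_1$ is a unit vector. In this plane, $-\Delta q(|x|)$ is the sum of $-q'(|x|)/|x|$ and of multiples $c_j\ne0$ of arc length on the circles $|x|=R_j$.

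Choose $f\ge0$ so that $F=f*f^\star$ has $F(R_1e_1)>0$, and test against $Fe^{i\omega\langle e_1,x\rangle}$. The first term contributes $O(\omega^{-1}\log\omega)$, by cutting out the disc of radius $1/\omega$ and integrating by parts. By stationary phase, the circles contribute
$$2\sqrt{2\pi/\omega}\,\sum_jc_j\sqrt{R_j}\,F(R_je_1)\cos(\omega R_j-\pi/4)+O(\omega^{-3/2}).$$
This trigonometric sum is nonzero and has mean zero. It therefore lies below a negative constant for arbitrarily large $\omega$, contradicting positive type. ∎

### A.2 Proof of Theorem 4.3: lower bound

Rescale so that $B_1\subset\Omega$, which changes only $\kappa$. Let $\tilde k$ be piecewise linear and conditionally valid, with error at most $\varepsilon$. Let $b_i,\rho_i$ represent $\gamma_i$ as in (1). Let $\rho$ be the sum of the symmetrized images of the $\rho_i$ under $\omega\mapsto\omega u_i$.

We use the notation (4). Throughout, $1\le\Lambda\le\Lambda_*$ and $\varepsilon$ is small. Note that $\Lambda_*/T\to0$.

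**Step 1: spectral mass.** Fix an integer $p>\nu+d/4$, so that $p\ge2$. Let $U$ be the uniform distribution on $B_{1/(2p)}$. For $t\ge1$, put
$$W_t(\xi)=\big(1-\hat U(\xi/t)\big)^p\asymp\min(1,|\xi|/t)^{2p}.$$
This is the Fourier transform of a signed measure on $B_{1/2}$ that has total variation at most $2^p$ and annihilates quadratic polynomials. Convolving $\tilde k-k$ with this measure gives
$$\Big|\int e^{i\langle\xi,x\rangle}W_t(\xi)\,\big(\rho(d\xi)-S(\xi)d\xi\big)\Big|\le2^p\varepsilon\qquad(|x|\le1/2).\tag{5}$$

Let $F(t)=\int\min(1,|\xi|/t)^{2p}d\rho$. Since $\int W_tS\asymp t^{-2\nu}$, taking $x=0$ yields
$$ct^{-2\nu}-C\varepsilon\le F(t)\le C(t^{-2\nu}+\varepsilon).$$
In particular,
$$\rho(|\xi|\ge t)\le Ct^{-2\nu}\qquad(1\le t\le T).\tag{6}$$

For $K\ge1$ we have $\rho(|\xi|\ge\Lambda)\ge F(K\Lambda)-K^{-2p}F(\Lambda)$. Since $p>\nu$, a large fixed $K$ makes this at least $c\Lambda^{-2\nu}$. By (6), there is then a constant $K_1$ such that the masses $w_i=\rho_i([\Lambda,K_1\Lambda))$ satisfy
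$$\sum_iw_i\ge c_1\Lambda^{-2\nu}.\tag{7}$$

**Step 2: the mass is spread over many directions.** Choose a smooth $\chi$ supported in $B_{1/2}$, with $\hat\chi\ge0$ and $\hat\chi(0)>0$. Multiply the integral in (5) by $\chi(x)$ and apply Plancherel's theorem:
$$\|\hat\chi*(W_\Lambda\rho)\|_2\le C\varepsilon+C\|W_\Lambda S\|_2\le C\Lambda^{-2\nu-d/2}.$$
The last inequality uses $p>\nu+d/4$ and $\Lambda\le\Lambda_*$.

The function on the left is a sum of nonnegative functions, one for each direction. The $i$-th has integral at least $cw_i$ over the unit neighborhood of the segment $[\Lambda,K_1\Lambda]u_i$. That neighborhood has volume at most $C\Lambda$, so the squared $L^2$ norm of the $i$-th function is at least $cw_i^2/\Lambda$. Dropping the nonnegative cross terms gives
$$\sum_iw_i^2\le C\theta_\Lambda\Lambda^{-2\nu},\qquad\theta_\Lambda:=\Lambda^{1-d-2\nu}.\tag{8}$$

**Step 3: few breakpoints force high frequencies.** Put
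$$e_i=\rho_i([T,\infty)),\qquad a_i=m_i^2e_i .$$
These quantities do not depend on $\Lambda$, and (6) gives $\sum_ie_i\le C\varepsilon$.

Let $L=K_2\Lambda$, where $K_2\ge K_1$ is a constant chosen below. The breakpoints of $\gamma_i$ cut $[0,1/L]$ into at most $2m_i$ intervals. Hence $\gamma_i$ is affine on some $[t-s,t+s]\subset[0,1/L]$ with $s=1/(4Lm_i)$. Its second difference there vanishes:
$$0=b_is^2+\int\cos(\omega t)(1-\cos\omega s)\,\rho_i(d\omega).$$
The integrand is at least $\omega^2s^2/8$ for $\omega\le L$, and at least $-\min(\omega^2s^2/2,\,2)$ everywhere. Therefore
$$w_i\le v_i+256K_2^2a_i,\qquad v_i:=4\Lambda^{-2}\int_{(L,T)}\omega^2\,d\rho_i .\tag{9}$$

Summing (6) over dyadic shells and using $\nu>1$ gives $\sum_iv_i\le CK_2^{2-2\nu}\Lambda^{-2\nu}$. Fix $K_2$ so that this is at most $c_1\Lambda^{-2\nu}/4$.

**Step 4: summing over scales.** For any $K_3>0$, treating the cases $w_i>K_3\theta_\Lambda$ and $w_i\le K_3\theta_\Lambda$ separately, (9) gives
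$$w_i\le\frac{w_i^2}{K_3\theta_\Lambda}+v_i+\min(256K_2^2a_i,\,K_3\theta_\Lambda).$$
Sum over $i$ and take $K_3$ large. By (7) and (8),
$$\sum_i\min(a_i,\theta_\Lambda)\ge c\Lambda^{-2\nu}.$$

Multiply by $\theta_\Lambda^{-2/3}$ and sum over $\Lambda=1,2,\dots,2^J$. The right side becomes $cA$. Since the $\theta_\Lambda$ form a geometric sequence, $\sum_\Lambda\theta_\Lambda^{-2/3}\min(a,\theta_\Lambda)\le Ca^{1/3}$ for every $a\ge0$. Hölder's inequality now gives
$$cA\le\sum_im_i^{2/3}e_i^{1/3}\le\Big(\sum_im_i\Big)^{2/3}(C\varepsilon)^{1/3}.$$
Thus $\operatorname{size}(\tilde k)\ge c\varepsilon^{-1/2}A^{3/2}$. ∎

### A.3 Two lemmas for the construction

A *symbol of order $-B$* is a smooth function with $|\partial^\alpha f(\xi)|\le C_\alpha(1+|\xi|)^{-B-|\alpha|}$ for all $\alpha$. By integration by parts, its inverse Fourier transform is smooth away from zero. On $|x|\ge1$, that transform and all its derivatives decay faster than any power.

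**Lemma A.1.** *Let $\hat\psi\ge0$ be an even symbol of order $-B$ on $\mathbb R$, where $B>3$. Suppose that $\hat\psi(\omega)\ge c|\omega|^{-B}$ for $|\omega|\ge2$. Then for every $m\ge1$ there is a piecewise-linear $\tilde\psi$, valid on $\mathbb R$, with at most $Cm$ breakpoints in $\mathbb R$ and $\|\tilde\psi-\psi\|_\infty\le Cm^{-2}$. The constant $C$ depends only on the constants in the hypotheses.*

*Proof.* We may assume that $m$ is an integer. Let $\zeta$ be the inverse transform of $(1+\omega^2)^{-B/2}$, multiplied by a nonzero smooth valid function supported in $[-1,1]$. Then $\hat\zeta\asymp(1+|\omega|)^{-B}$.

Take an even smooth partition of unity $(\chi_n)_{n\ge0}$ with uniformly bounded derivatives, where $\chi_n$ is supported in $\big||t|-n\big|\le1$. For $n\ge2$, rapid decay gives $|\widehat{\chi_n\psi}|\le C_0n^{-9}\hat\zeta$. Define
$$\psi_n=\chi_n\psi+C_0n^{-9}\zeta\quad(n>n_0),\qquad\psi_1=\psi-\sum_{n>n_0}\psi_n .$$
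For $n>n_0$ we have $0\le\hat\psi_n\le2C_0n^{-9}\hat\zeta$, so $\psi_n$ is valid. Fix $n_0\ge1$ so large that $\hat\psi_1\ge0$ on $|\omega|\ge2$. Every $\psi_n$, including $\psi_1$, is supported in $|t|\le Cn$ and has $C^2$ norm at most $Cn^{-9}$.

Put $h_n=n^3/m$ and
$$g=\sum_{h_n\le1}I_{h_n}\psi_n .$$
The $n$-th term has at most $Cm/n^2$ breakpoints, all in $m^{-1}\mathbb Z$. Whether $\psi_n$ is interpolated or omitted, its error is at most $Cn^{-9}h_n^2=Cn^{-3}m^{-2}$ and is supported in $|t|\le Cn$. So $g$ has at most $Cm$ breakpoints, and
$$\|g-\psi\|_\infty+\|g-\psi\|_1\le Cm^{-2}.$$

Set $\tilde\psi=g+C'm^{-2}(1-|t|)_+$. Its transform is $\operatorname{sinc}^2(\omega/2m)$ times a $2\pi m$-periodic function, where $\operatorname{sinc}x=\sin x/x$. It therefore suffices to check nonnegativity for $|\omega|\le\pi m$.

For $|\omega|\le2$, we have $\hat g\ge-Cm^{-2}$. The transform of $(1-|t|)_+$ is at least $\sin^21$ there, so a large $C'$ suffices.

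For $2\le|\omega|\le\pi m$, Poisson summation gives
$$\widehat{I_{1/m}\psi_1}(\omega)=\operatorname{sinc}^2(\omega/2m)\sum_{j\in\mathbb Z}\hat\psi_1(\omega+2\pi mj)\ge0,$$
because every argument has modulus at least $2$. All other terms of $\tilde\psi$ are valid by Section 3.2. ∎

Let $\tau_\infty$ be the uniform probability measure on $\mathbb S^{d-1}$. A measure is *exact to degree $D$* if it agrees with $\tau_\infty$ on all polynomials of degree at most $D$.

**Lemma A.2.** *For every integer $K\ge1$ there are probability measures $\tau_0,\tau_1,\dots$ on $\mathbb S^{d-1}$ such that $\tau_j$ is exact to degree $K2^j$, has at most $C(K2^j)^{d-1}$ atoms, and satisfies $\tau_j\le2^d\tau_{j+1}$.*

*Proof.* Choose an integer $C_1$ so that $n_j=C_1(K2^j)^{d-1}$ bounds the dimension of the spherical polynomials of degree at most $K2^j$. At any chosen top level, Carathéodory's theorem gives an exact measure with at most $n_j$ atoms. We descend from that level by a standard halving argument.

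Suppose that a measure $\sum_aw_a\delta_{u_a}$ is exact to degree $K2^j$ and has $n>n_j$ atoms. Take a vertex $z$ of the polytope
$$\Big\{z\in[-1,1]^n:\ \sum_az_aw_aP(u_a)=0\text{ whenever }\deg P\le K2^j\Big\}.$$
At least $n-n_j$ coordinates of $z$ are $\pm1$. After replacing $z$ by $-z$ if necessary, at least half of those are $-1$. The new weights $w_a(1+z_a)$ remain exact and are at most twice the old ones. The excess $n-n_j$ is at least halved.

If $\tau_{j+1}$ has at most $2n_{j+1}=2^dn_j$ atoms, then at most $d$ such steps produce $\tau_j$ with at most $2n_j$ atoms. Now let the top level tend to infinity and take a diagonal weak limit. All three properties are preserved. ∎

### A.4 Proof of Theorem 4.3: upper bound

Rescale so that $\Omega\subset B_1$. For a function $\phi$ on $\mathbb R$ and a measure $\tau$ on the sphere, write
$$[\phi,\tau](x)=\int\phi(\langle u,x\rangle)\,\tau(du).$$

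**Step 1: splitting the spectrum.** Fix an integer $r>\max(3d+2,\,2\nu+d)$. Choose a smooth radial function $0<\varsigma\le1$, equal to $1$ on $B_1$ and to $|\xi|^{2\nu+d-r}$ outside $B_2$. Let $k_*$ have spectral density $S\varsigma$. Then $\hat k_*$ is a symbol of order $-r$, and $\hat k_*\asymp(1+|\xi|)^{-r}$.

In polar coordinates, $k-k_*=[\phi,\tau_\infty]$, where
$$\hat\phi(\omega)=c\,|\omega|^{d-1}\big(S(1-\varsigma)\big)(|\omega|).$$
This is a nonnegative symbol of order $-2\nu-1$. It vanishes on $[-1,1]$ and is comparable to $|\omega|^{-2\nu-1}$ for $|\omega|\ge2$.

Take a smooth even $\vartheta\ge0$, supported in $1/2\le|\omega|\le2$, with $\sum_{j\ge0}\vartheta(\omega/2^j)=1$ for $|\omega|\ge1$. Define $\hat\phi_j=\hat\phi\,\vartheta(\cdot/2^j)$, so that $|\phi_j|\le\phi_j(0)\le C2^{-2\nu j}$. With the measures of Lemma A.2,
$$k=k_*+E+\sum_j[\phi_j,\tau_j],\qquad E=\sum_j[\phi_j,\tau_\infty-\tau_j].\tag{10}$$

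**Step 2: absorbing the cubature error.** Since $\hat\phi_j\ge0$ is supported in $|\omega|\le2^{j+1}$ and $\phi_j(0)\le1$, we have $|\phi_j^{(n)}|\le2^{(j+1)n}$. By exactness, we may subtract from $\phi_j$ its Taylor polynomial of degree $K2^j$ in the definition of $E$. For $K\ge r+22$, the remainder and its first $r$ derivatives are bounded on $[-2,2]$ by
$$2^{(j+1)r}\sum_{n>K2^j-r}\frac{2^{(j+2)n}}{n!}\le2^{(j+2)r-K2^j}.$$
Hence $\|E\|_{C^r(B_2)}\to0$ as $K\to\infty$.

Let $\chi$ be a smooth radial cutoff, equal to $1$ on $B_1$ and supported in $B_2$. For $R\ge1$, put
$$g=\chi(\cdot/R)\,k_*+\chi E.$$
All derivatives of $g-k_*$ up to order $r$ tend to zero in $L^1$ as $R,K\to\infty$. We can therefore fix $R$ and $K$, independently of $\varepsilon$, so that $|\hat g-\hat k_*|\le\hat k_*/2$.

Periodize $g$ with a period greater than $2R+2$. Poisson summation gives, on $B_1$,
$$k_*+E=\sum_zc_z\cos\langle z,x\rangle,\qquad0\le c_z\le C(1+|z|)^{-r},\tag{11}$$
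where $z$ runs over a fixed lattice.

**Step 3: regrouping.** Lemma A.1 does not apply to the band-limited functions $\phi_j$, so we give each direction a share of all higher bands. Define
$$\tau_0'=\tau_0,\qquad\tau_l'=\tau_l-2^{-d}\tau_{l-1},\qquad\Psi_l=\sum_{j\ge l}2^{-d(j-l)}\phi_j .$$
By Lemma A.2, each $\tau_l'$ is nonnegative, with mass at most $1$ and at most $C2^{l(d-1)}$ atoms. Since $\tau_j=\sum_{l\le j}2^{-d(j-l)}\tau_l'$,
$$\sum_j[\phi_j,\tau_j]=\sum_l[\Psi_l,\tau_l'].$$

Write $\Psi_l(t)=2^{-2\nu l}\psi^{[l]}(2^lt)$. Then
$$\widehat{\psi^{[l]}}(\omega)=2^{(2\nu+1)l}\hat\phi(2^l\omega)\sum_{n\ge0}2^{-dn}\vartheta(\omega/2^n).$$
This vanishes for $|\omega|\le1/2$. It satisfies the hypotheses of Lemma A.1 with $B=2\nu+1+d$, uniformly in $l$.

**Step 4: thinning high frequencies.** For $l>J$, apply (2) to the normalization of $\tau_l'$. This gives a measure $\tau_l''\ge0$ with the same mass as $\tau'_l$ and at most $2^{J(d-1)}$ atoms.

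Define $\Theta_l$ on $\mathbb R^d$ by $\hat\Theta_l(\xi)=-\frac12|\xi|^2\widehat{\psi^{[l]}}(|\xi|)$. This is a symbol of order $2-B<-d$, so $|\Theta_l(z)|\le C(1+|z|)^{-d-2}$ uniformly in $l$. The marginal of $\Theta_l$ in every direction is $\frac12(\psi^{[l]})''$. Hence, for $|u|=1$,
$$\psi^{[l]}(\langle u,y\rangle)=\int\Theta_l(z)\,|\langle u,y-z\rangle|\,dz .$$
It follows from (2) that
$$\big|[\psi^{[l]},\tau_l'-\tau_l''](y)\big|\le C2^{-J(d+2)/2}(1+|y|).$$
Take $y=2^lx$ with $x\in B_1$. Replacing $\tau_l'$ by $\tau_l''$ for all $l>J$ causes a total error of at most
$$C2^{-J(d+2)/2}\sum_{l>J}2^{(1-2\nu)l}\le C2^{-J(2\nu+d/2)}\le C\varepsilon .$$

**Step 5: allocating breakpoints.** Up to error $C\varepsilon$, we have written $k$ on $B_1$ as a countable sum of one-dimensional terms $f$. Assign to each term a number $a_f$:

- $a_f=c_z(1+|z|^2)$ for a cosine in (11);
- $a_f=Cw2^{-2\nu l}$ for an atom of weight $w$ at level $l$.

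Then $|f|\le a_f$. Moreover, for every $m\ge1$, the term $f$ has a valid piecewise-linear approximation with error at most $a_f/m^2$ and size at most $Cm$ on $\Omega$. This follows from Section 3.2 for the cosines and from Lemma A.1 for the other terms.

The cosines have $\sum a_f^{1/3}\le C$, because $r>3d+2$. Any $n$ weights of total mass at most $1$ satisfy $\sum w^{1/3}\le n^{2/3}$. Therefore
$$A':=\sum_fa_f^{1/3}\le C+C\sum_{l\ge0}2^{-\frac23\nu l}\,2^{\frac23(d-1)\min(l,J)}\le CA .$$

Set $m_f=(A'/\varepsilon)^{1/2}a_f^{1/3}$. Omit the terms with $m_f<1$, and approximate the finitely many others with $m=m_f$. In both cases the error is at most $a_f/m_f^2$, and these errors sum to $\varepsilon$. The result is valid on $\mathbb R^d$ and has size at most
$$C\sum_fm_f=C\varepsilon^{-1/2}(A')^{3/2}\le C\varepsilon^{-1/2}A^{3/2}.$$
Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. ∎

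### A.5 Proofs of Theorem 4.4 and Remark 4.5

*Proof of Theorem 4.4.* Start from (10). By Step 5, the series (11) costs $O(\varepsilon^{-1/2})$ breakpoints.

Write $\phi_j(t)=2^{-2\nu j}f_j(2^jt)$. The $f_j$ form a bounded family of Schwartz functions, with transforms supported in $1/2\le|\omega|\le2$. Discard the levels with $2^j>T$. For the remaining $j>J$, apply Step 4 to $f_j$ and $\tau_j$. Both changes cause error $O(\varepsilon)$. There are now $O(\log(1/\varepsilon))$ levels, and level $j$ consists of $n\le C2^{(d-1)\min(j,J)}$ terms of the form $w2^{-2\nu j}f_j(2^j\langle u,x\rangle)$.

Fix $\eta>0$. For each term, define
$$m=1+\big(\varepsilon^{-1-\eta}n^{1/2}w2^{-2\nu j}\big)^{1/2},\qquad\hat F(\omega)=\frac{\hat f_j(\omega)}{\operatorname{sinc}^2(\omega/2m)} .$$
Interpolate $F$ on a grid of mesh $1/m$ with an independent uniform shift. Averaging over the shift multiplies $\hat F$ by $\operatorname{sinc}^2(\omega/2m)$. So the interpolant has mean $f_j$, and it differs from $f_j$ by at most $Cm^{-2}$.

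The errors of the terms are thus independent, centered and bounded by $C\varepsilon^{1+\eta}n^{-1/2}$. The squares of these bounds sum to $O(\varepsilon^{2+2\eta}\log(1/\varepsilon))$. The total error has Lipschitz constant at most $C\sum_j2^{(1-2\nu)j}\le C$. Hoeffding's inequality and a union bound over an $\varepsilon$-net of $B_1$ give a realization with uniform error $O(\varepsilon)$.

Now set the nodal values of each interpolant to zero outside $|t|\le\varepsilon^{-\eta}$. By rapid decay, this adds error $O(\varepsilon)$. Since $\sum w^{1/2}\le n^{1/2}$, level $j$ then has at most
$$C\varepsilon^{-2\eta}\big(n+\varepsilon^{-1/2}n^{3/4}2^{-\nu j}\big)\le C\varepsilon^{-2\eta}\max\big(\varepsilon^{-1/2},\Lambda_*^{d-3/4}\big)=C\varepsilon^{-\alpha_0-2\eta}$$
breakpoints. Taking the even part at most doubles the size. Summing over levels proves the bound, since $\eta$ is arbitrary.

If $d>\nu+1$, then $(5d-4)/(2d+8\nu)>\alpha_0$, so validity costs a power of $1/\varepsilon$. Conversely, every piecewise-linear approximation has size at least $c\varepsilon^{-1/2}$. To see this, restrict it to a generic segment near zero, along which $k''\le-c$. Each affine piece then has length at most $C\sqrt\varepsilon$. By Theorem 4.3, no power is lost when $d\le\nu+1$. ∎

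*Proof of Remark 4.5.* Periodizing the RBF kernel with period $P=C\sqrt{\log(1/\varepsilon)}$ changes it by at most $\varepsilon$ on $\Omega$. The result is a cosine series over $z\in(2\pi/P)\mathbb Z^d$ with $0\le c_z\le CP^{-d}e^{-c|z|^2}$. Step 5 applies with $A'\le CP^{2d/3}$ and gives size at most $C\varepsilon^{-1/2}P^d$. ∎
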